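\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Cg}{\mathcal{C}}
\newcommand{\ML}{\hat\theta^{\mathrm{ML}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\WMSE}{WMSE}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On Optimal Item Selection without Item Reuse in Multidimensional Computerized Adaptive Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multidimensional computerized adaptive testing (MCAT) under the two-parameter logistic model when no item may be given twice. Lee and Li (2026) proved that the weighted A-optimal rule is asymptotically optimal if the pool consists of finitely many item types that never run out, and asked for an optimality theory without this structure. We give one for every bounded pool that contains a well-conditioned test form. A randomized shadow-test rule with the maximum likelihood estimator attains, to first order, the weighted mean squared error of the best form for the true ability. A matching lower bound holds for all rules and all estimators. At test length $T$, the relative excess error is $O(\log T/T)$ on average over a smooth population of abilities. With a corrected estimator, it is at most $O(\log^2T/T)$ uniformly over abilities. Neither rate can be improved in general. The weighted A-optimal rule itself remains optimal for large representative pools, but it is not optimal for all pools: in an explicit example its limiting error is $5.8\%$ too large.
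\end{abstract}

\section{Introduction}
In computerized adaptive testing (CAT), the responses already given by a test-taker determine which item is presented next. Multidimensional CAT (MCAT) measures several abilities at once. Some of them are intentional, meaning that they are the purpose of the test, and the others are nuisance abilities (Mulder \& van der Linden, 2009). The design problem is to choose distinct items from a calibrated pool so that the final estimate is accurate.

One family of selection rules looks one item ahead and optimizes a function of the Fisher information matrix. Li and Zhao (2024) proved that such greedy rules are asymptotically optimal when there are finitely many experiments and each can be repeated freely. A second family assembles a complete test, called a shadow test, before each selection, and takes the next item from it (van der Linden \& Reese, 1998; Veldkamp \& van der Linden, 2002). Shadow tests were introduced to enforce content constraints.

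Lee and Li (2026) analyzed a greedy weighted A-optimal rule under two regimes. In regime R1, the pool has finitely many item types, each with enough copies to fill the test. Their Theorem 4.1 shows that the rule then attains the information bound for the weighted mean squared error (WMSE). In regime R2, items have their own parameters. There they prove asymptotic normality, assuming that the selected information grows linearly and stabilizes, and they leave optimality open. The difficulty is that good items run out, so an early choice may be regretted later.

In this paper, we answer this question. We identify the efficiency bound for a general pool, prove it for all estimators, and attain it with a randomized shadow-test rule. Growth and stabilization of the information are proved, not assumed. We then determine the exact worst-case order of the second-order term, both on average over abilities and uniformly in the ability. To our knowledge, these rates are new even under R1. Finally, we give a sufficient condition for the greedy rule to be optimal under R2, and an example in which it is not.

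The closest work is that of Lee and Li (2026) and Li and Zhao (2024). Our benchmark is an optimal bounded design in the sense of Wynn (1982) and Sahm and Schwabe (2001). Pronzato and Wang (2021) construct such designs from a stream of candidates at a fixed nominal parameter. Chaudhuri et al.\ (2015) obtain first-order optimal active learning for maximum likelihood with replacement, and list sampling without replacement as an open problem. Fontaine et al.\ (2021) bound the second-order design regret in heteroscedastic linear regression, also with repeated sampling. The techniques we borrow are credited where they are used.

Section \ref{sec:problem} states the model. Section \ref{sec:methods} defines the estimators, the rules, and the benchmark. Section \ref{sec:theory} contains the theorems, and Section \ref{sec:example} works out the example. Section \ref{sec:discuss} discusses limitations. All proofs are in the Appendix.

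\section{Problem Formulation}\label{sec:problem}
The pool is $\{1,\dots,J\}$ and the test length is $T\le J$. Item $j$ has known parameters $\alpha_j\in\R^d$ and $b_j\in\R$. A test-taker with ability $\theta\in\R^d$ answers it correctly with probability
\[
p_j(\theta)=\sigma(\alpha_j^\top\theta-b_j),\qquad \sigma(x)=1/(1+e^{-x}).
\]
The record after $t$ steps is $(j_1,Y_1,\dots,j_t,Y_t)$. It generates the $\sigma$-field $\F_t$, and we write $S_t=\{j_1,\dots,j_t\}$. A selection rule draws $j_{t+1}\notin S_t$ from a distribution determined by the record. Given $\F_t$ and $j_{t+1}$, the response $Y_{t+1}$ is Bernoulli with mean $p_{j_{t+1}}(\theta)$. An estimator is any function of the final record. A \emph{form} is a set of $T$ items.

\subsection{Weighting Abilities}
The first $d_I\ge1$ coordinates of $\theta$ are intentional and the rest are nuisance abilities. Fix $\delta\in(0,1]$. Let $W$ be the diagonal matrix with entries $1$ on the intentional coordinates and $\delta$ on the others, and put
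\[
\|x\|_W^2=x^\top Wx,\qquad f(M)=\tr(WM^{-1}),
\]
with $f(M)=\infty$ for singular $M$. In the notation of Lee and Li (2026), $f(M)=\Phi_{1,\delta}(M^{-1})$.

\section{Methods and Evaluation Metrics}\label{sec:methods}
This section defines the procedures and the benchmark against which they are judged.

\subsection{Ability Estimators}
The maximum likelihood (ML) estimator $\ML_t$ maximizes the likelihood of the first $t$ responses over a compact set $\Theta$, and $\ML_0$ is any fixed point of $\Theta$. Throughout, ties are broken by a fixed convention. The item information and the cumulative information are
\[
\I_j(\theta)=p_j(\theta)\{1-p_j(\theta)\}\alpha_j\alpha_j^\top,\qquad \Lambda_t(\theta)=\sum_{s\le t}\I_{j_s}(\theta).
\]
For $w\in[0,1]^J$, let $M_w(\theta)=T^{-1}\sum_jw_j\I_j(\theta)$. We identify a set of items with its indicator vector, so that $M_{S_T}=\Lambda_T/T$.

One of our results uses a corrected estimator $\check\theta$. It is a nearly unbiased estimator shifted by $O(\log T/T)$, and is defined in \eqref{e:tilde} and \eqref{e:check}.

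\subsection{Item-Selection Rules}
\paragraph{Weighted A-optimal rule.} After $t_0$ fixed initial items, the rule of Lee and Li (2026) selects
\begin{equation}\label{e:greedy}
j_{t+1}\in\arg\min_{j\notin S_t}f\big(\Lambda_t(\ML_t)+\I_j(\ML_t)\big).
\end{equation}

\paragraph{Randomized shadow-test rule.} Fix a tolerance $\epsilon_0\ge0$ and let $n=\lfloor T/2\rfloor$. For $t=0,\dots,n$, assemble a form $B_t\supseteq S_t$ such that
\begin{equation}\label{e:shadow}
f\big(M_{B_t}(\ML_t)\big)\le\min_{B\supseteq S_t,\ |B|=T}f\big(M_B(\ML_t)\big)+\epsilon_0/T.
\end{equation}
If $t<n$, draw $j_{t+1}$ uniformly from $B_t\setminus S_t$. At $t=n$, administer all remaining items of $B_n$, so that $S_T=B_n$.

We make two comments. First, the usual shadow-test method gives the best free item of the shadow test. Here a random free item is given, so that all parts of the plan are used up at the same rate. Second, no integer program is needed. If $\epsilon_0$ is a large enough constant, \eqref{e:shadow} is met by solving the convex relaxation and rounding it as in Lemma \ref{l:round}.

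\subsection{Evaluation Metrics}
The risk of a rule and an estimator $\hat\theta$ is $\WMSE_\delta(\hat\theta;\theta)=\E_\theta\|\hat\theta-\theta\|_W^2$. For an integer $1\le m\le J$, define
\begin{equation}\label{e:v}
v_m(\theta)=\min_{w\in\W_m}f\Big(\frac1m\sum_jw_j\I_j(\theta)\Big),\qquad \W_m=\Big\{w\in[0,1]^J:\sum_jw_j=m\Big\}.
\end{equation}
The constraint $w_j\le1$ expresses that items are not reused. Since $f$ is strictly convex, all minimizers for $m=T$ have the same matrix $M_w(\theta)$ whenever $v_T(\theta)<\infty$. We call it $M^*(\theta)$. The \emph{excess risk} is
\[
\Ex(\hat\theta;\theta)=T\cdot\WMSE_\delta(\hat\theta;\theta)-v_T(\theta).
\]
Under the assumptions below, $v_T$ is bounded away from $0$ and $\infty$, so $\Ex$ also measures the relative excess error.

Risks are evaluated on a set $\Theta_0\subset\Theta$. A \emph{population density} is a probability density $g\in C^2(\R^d)$ supported in $\Theta_0$. We measure its roughness by
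\[
\Cg(g)=1+\int_{g>0}\frac{\|\nabla g\|^2}{g}+\int\|\nabla^2g\|.
\]
This is finite, because $\|\nabla g\|^2\le2g\sup\|\nabla^2g\|$ for nonnegative $g$.

\section{Weighted-Target Optimality without Item Reuse}\label{sec:theory}
We use three assumptions. None of them concerns the items that a rule selects.

\begin{assumption}[Parameter space]\label{a:space}
$\Theta$ is compact and convex. $\Theta_0$ is a compact subset of the interior of $\Theta$ and has nonempty interior.
\end{assumption}

\begin{assumption}[Bounded items]\label{a:bounded}
$\|\alpha_j\|\le K$ and $|b_j|\le K$ for all $j$.
\end{assumption}

\begin{assumption}[One well-conditioned form]\label{a:form}
Some form $S^\circ$ satisfies $\sum_{j\in S^\circ}\alpha_j\alpha_j^\top\succeq\kappa TI_d$, where $\kappa>0$.
\end{assumption}

Under R1, the last two assumptions hold for large $T$ if the item types span $\R^d$. Under R2, they follow from the boundedness and eigen growth assumptions of Lee and Li (2026). The ratio $J/T\ge1$ is unrestricted, and the pools need not converge. The positive constants $c$, $C$ and $T_0$ depend only on $d,\delta,\Theta,\Theta_0,K,\kappa$ and $\epsilon_0$. In particular, they are the same for all pools that satisfy the assumptions.

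\begin{theorem}[Weighted-target optimality for general pools]\label{t:main}
Suppose Assumptions \ref{a:space}--\ref{a:form} hold and $T\ge T_0$. Let $g$ be any population density.
\begin{enumerate}
\item (Stabilization) Under the randomized shadow-test rule,
\[
\sup_{\theta\in\Theta_0}\E_\theta\big\|T^{-1}\Lambda_T(\theta)-M^*(\theta)\big\|^2\le CT^{-1/2}.
\]
\item (Lower bound) For every selection rule and every estimator $\hat\theta$,
\[
\int\Ex(\hat\theta;\theta)g(\theta)\,d\theta\ge-\frac{C\,\Cg(g)}{T}.
\]
\item (ML estimator) Under the randomized shadow-test rule,
\[
\sup_{\theta\in\Theta_0}|\Ex(\ML_T;\theta)|\le CT^{-1/4},\qquad
\int\Ex(\ML_T;\theta)g(\theta)\,d\theta\le C\,\frac{\|g\|_\infty\log T+\Cg(g)}{T}.
\]
Moreover, $\sqrt T\,M^*(\theta)^{1/2}(\ML_T-\theta)\overset{d}{\to}\mathcal N(0,I_d)$ for each $\theta\in\Theta_0$, along any sequence of such pools with $T\to\infty$.
\item (Corrected estimator) Under the randomized shadow-test rule,
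\[
\sup_{\theta\in\Theta_0}\Ex(\check\theta;\theta)\le C\,\frac{\log^2T}{T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Under R1, every type has at least $T$ copies, so $v_T$ is the minimum over the simplex in Theorem 4.1 of Lee and Li (2026). Theorem \ref{t:main} therefore attains their bound in their setting, adds rates, and covers R2. It does not require the optimal weights to be unique.

\begin{remark}[The comparison class]
Lee and Li (2026) state their lower bound for unbiased estimators, and refer to Li and Zhao (2024) for a wider class under reuse. A wider class is needed. Indeed, $\E_\theta\hat\theta$ is a bounded real-analytic function of $\theta\in\R^d$, so it cannot equal $\theta$ on an open set. Statement 2 has no restriction on the estimator. Some averaging is unavoidable, since a constant estimator has zero risk at one point. Rescaling a fixed density shows that $\sup\Ex\ge-C/(Tr^2)$ over any ball of radius $r$ in $\Theta_0$.
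\end{remark}

The next theorem shows that both logarithmic factors are necessary.

\begin{theorem}[Sharpness of the rates]\label{t:sharp}
Suppose Assumption \ref{a:space} holds, and fix $\delta$ and a population density $g$. There are $K,\kappa,c_g>0$ and, for every large $T$, a pool satisfying Assumptions \ref{a:bounded} and \ref{a:form} on which every selection rule and every estimator satisfy
\[
\int\Ex(\hat\theta;\theta)g(\theta)\,d\theta\ge c_g\frac{\log T}{T},\qquad
\sup_{\theta\in\Theta_0}\Ex(\hat\theta;\theta)\ge c_g\frac{\log^2T}{T}.
\]
The pool can be chosen to satisfy R1, or to have pairwise distinct item parameters.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

We now return to the greedy rule. Let $\tau(x)=x/(1-e^{-x})$, so that $\tau(1)=e/(e-1)$ and $\tau(x)\to1$ as $x\to0$.

\begin{theorem}[The weighted A-optimal rule without reuse]\label{t:greedy}
Suppose Assumptions \ref{a:space}--\ref{a:form} hold and $T\ge T_0$. Run the rule \eqref{e:greedy} from $t_0\le K$ initial items with $\sum_{s\le t_0}\alpha_{j_s}\alpha_{j_s}^\top\succeq\kappa I_d$.
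\begin{enumerate}
\item Let $\bar v(\theta)=\min_{T\le m\le J}\tau(T/m)v_m(\theta)$, which is at most $\frac{e}{e-1}v_T(\theta)$. Then $\E_\theta f(M_{S_T}(\theta))\le\bar v(\theta)+CT^{-1/2}$ on $\Theta_0$, and for every population density $g$,
\[
\int T\cdot\WMSE_\delta(\ML_T;\theta)g(\theta)\,d\theta\le\int\bar vg+CT^{-1/2}+C\,\Cg(g)/T.
\]
\item Let $T\to\infty$ and $J/T\to\infty$. Suppose the empirical distribution of the pairs $(\alpha_j,b_j)$ converges weakly to a distribution $\nu$ whose support contains all of them. Then $\Ex(\ML_T;\theta)\to0$ for every $\theta\in\Theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The condition on the empirical distribution holds almost surely when the items are drawn independently from a compactly supported distribution.

\section{A Worked Example}\label{sec:example}
We show that the greedy rule can fail to be optimal when good items are scarce. All values in this section are exact limits, not simulation results.

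\subsection{Pool Design}
Let $d=2$, $d_I=1$, $\Theta=[-1,1]^2$ and $\theta=0$. There are four item types. Type $k$ has $b=0$ and $\alpha=2W^{1/2}a_k$, with $a_k$ as in Table \ref{tab}. The parameters may be perturbed within Assumption \ref{a:bounded}, provided that all but $o(T)$ items move by $o(1)$ uniformly. The pools can therefore be nested and have pairwise distinct parameters, as in R2.

\begin{table}[ht]
\centering
\caption{The pool and the limiting selection frequencies}\label{tab}
\begin{tabular}{ccccc}
\toprule
Type & $a_k$ & Number of items & Optimal & Weighted A-optimal rule\\
\midrule
1 & $(1,0)$ & $\lfloor T/6\rfloor$ & $1/6$ & $1/6$\\
2 & $(0,1)$ & $T$ & $0$ & $\sqrt5/12$\\
3 & $(1/\sqrt5,\ \sqrt3/2)$ & $T$ & $5/12$ & $(10-\sqrt5)/24$\\
4 & $(1/\sqrt5,\ -\sqrt3/2)$ & $T$ & $5/12$ & $(10-\sqrt5)/24$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison of the Two Rules}
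\begin{proposition}\label{p:example}
For every $\delta\in(0,1]$, the quantity $T\cdot\WMSE_\delta(\ML_T;0)$ converges to $23/5$ under the randomized shadow-test rule. Under the weighted A-optimal rule, initialized as in Theorem \ref{t:greedy}, it converges to
\[
\frac{60}{20-\sqrt5}+\frac{48}{30+\sqrt5}=4.866\ldots.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The greedy rule first pairs the scarce type 1 with type 2. Once type 1 is exhausted, the first ability can be measured only by types 3 and 4. These also measure the second ability, so the earlier items of type 2 turn out to be a poor use of the test. The loss is about $5.8\%$.

\section{Discussion and Future Work}\label{sec:discuss}
Without item reuse, the efficiency bound for MCAT is the bounded-design value \eqref{e:v}, and planning for the full test length attains it. In the worst case, not knowing the ability costs a relative error of order $\log T/T$ on average and $\log^2T/T$ uniformly. The lower bounds come from abilities near which the best form changes abruptly.

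The results have limitations. We have not tracked the constants or run simulations, so we make no claim about short tests. The shadow-test rule needs $T$ in advance. The corrected estimator depends on constants from the proof, and its role is to establish the uniform rate.

Several questions remain. The worst limiting value of $\E f(M_{S_T})/v_T$ for the greedy rule lies between $1.057$ and $e/(e-1)$, and we do not determine it. We also do not treat $\delta=0$, content constraints, calibration error, or growing $d$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}
Assumptions \ref{a:space}--\ref{a:form} are in force and $T\ge T_0$. The constants $c,C$ may change from line to line, and $O(\cdot)$ hides such a constant. Matrix norms are Frobenius norms. We write $v=v_T$ and omit the argument $\theta$ when it is the true ability. Put
\[
N_w=\frac1T\sum_jw_j\alpha_j\alpha_j^\top,\quad V_t=TN_{S_t},\quad x_t=\ML_t-\theta,\quad Z_t=\sum_{s\le t}\{Y_s-p_{j_s}(\theta)\}\alpha_{j_s}.
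\]
We use Azuma's inequality entrywise: a sum of $t$ martingale differences bounded by $a$ exceeds $ya\sqrt t$ in norm with probability at most $Ce^{-cy^2}$. Its $L^8$ norm is therefore $O(a\sqrt t)$.

Fix a closed ball $\mathbb B$ containing $2\theta-\theta'$ for all $\theta,\theta'\in\Theta$. There is a constant $\beta>0$ with $p_j(1-p_j)\ge\beta$ on $\mathbb B$. Hence, on $\mathbb B$,
\begin{equation}\label{e:compare}
\beta N_w\preceq M_w(\theta)\preceq N_w .
\end{equation}

\subsection{The design problem}
We begin with a standard rounding argument.

\begin{lemma}\label{l:round}
Let $\theta\in\mathbb B$ and let $w\in[0,1]^J$ have integer sum $k$. There is a set $S$ of $k$ items that contains $\{j:w_j=1\}$ and satisfies $\|M_S(\theta)-M_w(\theta)\|\le C/T$.
\end{lemma}
\begin{proof}
Consider the vectors in $[0,1]^J$ that agree with $w$ on its integer coordinates and have the same sum and the same information matrix. An extreme point of this polytope has at most $d(d+1)/2+1$ fractional coordinates. Their sum is an integer, so they can be rounded without changing it.
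\end{proof}

Apply the lemma to $(\lceil T/2\rceil/T)\mathbf 1_{S^\circ}$. This gives $\lceil T/2\rceil$ items whose matrix $M_S(\theta)$ is at least $(\beta\kappa/4)I_d$. Consequently, for each $\theta\in\mathbb B$, every set of at most $n$ items extends to a form with $f\le C_0:=4d/(\beta\kappa)$. In particular, $v\le C_0$ on $\mathbb B$.

Let $\lambda_0=\delta/(C_0+2)$, and call $w\in\W_T$ \emph{regular} if $N_w\succeq\lambda_0I_d$. If $w$ is not regular, then $f(M_w)>\delta/\lambda_0=C_0+2$ on $\mathbb B$. So every minimizer defining $v$ is regular, $M^*\succeq\beta\lambda_0I_d$, and every shadow test $B_t$ is regular.

For $\theta\in\mathbb B$ and $w\in\W_T$, let $A^*=(M^*)^{-1}$ and $\Delta=M_w-M^*$, and define
\[
R_\theta(w)=f(M_w)-v,\qquad L_\theta(w)=-\tr(A^*WA^*\Delta),\qquad D_\theta(w)=L_\theta(w)+\|\Delta\|^2 .
\]
First-order optimality of $M^*$ gives $L_\theta(w)\ge0$. The function $D_\theta$ is a convex quadratic in $w$, and it is at most $C$. Moreover,
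\begin{equation}\label{e:RD}
cD_\theta(w)\le R_\theta(w)\le CD_\theta(w)\ \text{ for regular }w,\qquad D_\theta(w)\ge c,\ R_\theta(w)\ge2\ \text{ otherwise}.
\end{equation}
The first part follows from the identity $R_\theta(w)=L_\theta(w)+\tr(WA^*\Delta M_w^{-1}\Delta A^*)$. For the second, note that $f(M)\le v+1$ whenever $\|M-M^*\|$ is below a small constant.

The next lemma compares the quality of a design at two abilities. Its error term depends on the pool but not on the design. Write $\mathrm d_{i,h}u(\theta)=u(\theta+he_i)+u(\theta-he_i)-2u(\theta)$, where $e_1,\dots,e_d$ is the standard basis.

\begin{lemma}\label{l:transfer}
There is a convex $C$-Lipschitz function $u$ on $\R^d$ such that $\omega(\theta,h)=\sum_i\mathrm d_{i,h}u(\theta)$ has the following properties.
\begin{enumerate}
\item $\omega$ is nondecreasing in $h\ge0$, $\ 0\le\omega(\theta,h)\le Ch$, and $\int_\Theta\omega(\theta,h)\,d\theta\le Ch^2$.
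\item For $\theta,\theta'\in\Theta$, $w\in\W_T$ and $h=2\|\theta'-\theta\|_1$,
\[
D_{\theta'}(w)\le C\{D_\theta(w)+\omega(\theta,h)\},\qquad D_\theta(w)\le C\{D_{\theta'}(w)+\omega(\theta,h)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For regular $w$, the first two derivatives of $f(M_w(\theta))$ are bounded by $C$ on $\mathbb B$. Choose $C_1$ so that $\phi_w(\theta)=C_1\|\theta\|^2-f(M_w(\theta))$ is convex on $\mathbb B$ for all such $w$. Let $u$ be the supremum of the tangent planes of these functions at points of $\mathbb B$. Then $u$ is convex and $C$-Lipschitz. On $\mathbb B$ it equals $\max_w\phi_w=C_1\|\theta\|^2-v(\theta)$, so $R_\theta(w)=u(\theta)-\phi_w(\theta)$.

1. The first two claims follow from convexity and the Lipschitz bound. On a line parallel to $e_i$, put $k(s)=u(s+h)-u(s)$, so that $|k|\le Ch$. Then
\[
\int_a^b\{k(s)-k(s-h)\}\,ds=\int_{b-h}^bk-\int_{a-h}^ak\le Ch^2.
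\]
Integrating over the other coordinates of a cube containing $\Theta$ gives the third claim.

2. If $w$ is not regular, both claims follow from \eqref{e:RD} and $D\le C$. Let $w$ be regular and $x=\theta'-\theta$. For a subgradient $p$ of $u$ at $\theta$, the function $\tilde u(y)=u(\theta+y)-u(\theta)-p^\top y$ is convex and nonnegative. On $\{\|y\|_1\le h\}$ its maximum is attained at some $\pm he_i$, so it is at most $\omega(\theta,h)$ there. Since $R\ge0$ and $\phi_w$ is convex,
\begin{align*}
R_{\theta+x}(w)&\le R_{\theta+x}(w)+R_{\theta-x}(w)\le2R_\theta(w)+\tilde u(x)+\tilde u(-x),\\
R_\theta(w)&\le R_\theta(w)+R_{\theta+2x}(w)\le2R_{\theta+x}(w)+\tilde u(2x)-2\tilde u(x).
\end{align*}
Now apply \eqref{e:RD}.
\end{proof}

\subsection{From information to risk}
Call a rule \emph{stable} if $V_T\succeq cTI_d$ always, and $\Pr_\theta\{\lambda_{\min}(V_t)<ct\}\le Ce^{-ct}$ for all $t\le T$ and $\theta\in\Theta$.

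The randomized shadow-test rule is stable. Indeed, $S_T=B_n$ is regular. For $t<t_1:=\lfloor\lambda_0T/(2K^2)\rfloor\le n$,
\begin{equation}\label{e:explore}
\E\big[\alpha_{j_{t+1}}\alpha_{j_{t+1}}^\top\mid\F_t\big]=\frac{TN_{B_t}-V_t}{T-t}\succeq\frac{\lambda_0}2I_d .
\end{equation}
Azuma's inequality gives the tail bound for $t\le t_1$, and $V_t\succeq V_{t_1}$ gives it for larger $t$.

\begin{lemma}\label{l:ml}
For a stable rule and $\theta\in\Theta_0$, the following hold.
\begin{enumerate}
\item $\Pr_\theta(\sqrt t\|x_t\|>y)\le Ce^{-cy^2}$ for $1\le t\le T$ and $y\ge0$.
\item $Z_T/T=M_{S_T}x_T+O(\|x_T\|^2)$.
\item For any deterministic $M$ with $cI_d\preceq M\preceq CI_d$,
\[
\big|T\,\E\|x_T\|_W^2-f(M)\big|\le C\big(\E\|M_{S_T}-M\|^2\big)^{1/2}+CT^{-1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. The log-likelihood at $\ML_t$ is at least its value at $\theta$. Taylor's formula and \eqref{e:compare} give $0\le Z_t^\top x_t-\frac\beta2x_t^\top V_tx_t$. Hence
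\begin{equation}\label{e:basic}
\lambda_{\min}(V_t)\|x_t\|\le2\|Z_t\|/\beta .
\end{equation}
Stability and Azuma's inequality bound the probability by $Ce^{-ct}+Ce^{-cy^2}$. The event is empty unless $y\le C\sqrt t$, so the first term can be absorbed in the second.

2. If $\ML_T$ is interior to $\Theta$, expand the likelihood equation. Otherwise $\|x_T\|\ge c$ by Assumption \ref{a:space}, and the claim holds because $Z_T/T$ and $M_{S_T}x_T$ are bounded.

3. Let $\zeta=M^{-1}Z_T/T$. By part 2, $\|x_T-\zeta\|\le C\|M_{S_T}-M\|\|x_T\|+C\|x_T\|^2$. Both $x_T$ and $\zeta$ have $L^4$ norm $O(T^{-1/2})$. By H\"older's inequality, $T|\E\|x_T\|_W^2-\E\|\zeta\|_W^2|$ satisfies the stated bound. Finally, $\E Z_TZ_T^\top=T\,\E M_{S_T}$, so $T\,\E\|\zeta\|_W^2=f(M)+O(\E\|M_{S_T}-M\|)$.
\end{proof}

After averaging over abilities, the error term becomes $O(1/T)$. The proof uses the integration by parts behind the van Trees inequality (Gill \& Levit, 1995), with a weight matrix that depends on the record. That averaged expansions are insensitive to adaptive design is an idea of Woodroofe (1989). Write $\bar\E$ for expectation when $\theta$ is drawn from $g$.

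\begin{lemma}\label{l:bayes}
Let $g$ be a population density.
\begin{enumerate}
\item For every rule and estimator, $\int\Ex(\hat\theta;\theta)g\ge\bar\E\min\{R_\theta(S_T),1\}-C\,\Cg(g)/T$.
\item For a stable rule, $\int\Ex(\ML_T;\theta)g=\bar\E R_\theta(S_T)+O(\Cg(g)/T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are finitely many records. The probability of each is its likelihood times a factor free of $\theta$. The score is $Z=Z_T$, and its Jacobian is $-\Lambda=-\Lambda_T$. Let $\gamma=\nabla g/g$ on $\{g>0\}$; elsewhere $\nabla g=0$. For a $C^1$ vector field $a(\theta)$ that may depend on the record, integration by parts gives
\begin{equation}\label{e:ibp}
\bar\E[a^\top(Z+\gamma)]=-\bar\E[\dv a].
\end{equation}
Let $\Sigma(\theta)$ be a smooth symmetric matrix depending on the record. Suppose that $\Sigma$ and its first two derivatives are $O(1/T)$ on $\Theta$. Put $\xi=\Sigma(Z+\gamma)+\dv\Sigma$, with the divergence taken row by row. Choosing $a=\Sigma W(\hat\theta-\theta)$ in \eqref{e:ibp} gives
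\[
\bar\E[(\hat\theta-\theta)^\top W\xi]=\bar\E\tr(W\Sigma).
\]
With $\Gamma=\Sigma W\Sigma$, we also have
\[
\|\xi\|_W^2=Z^\top\Gamma(Z+\gamma)+Z^\top\Gamma\gamma+2Z^\top\Sigma W\dv\Sigma+O\big((1+\|\gamma\|^2)/T^2\big).
\]
By \eqref{e:ibp}, the first term has mean $\bar\E\tr(\Gamma\Lambda)-\bar\E[Z^\top\dv\Gamma]$. Again by \eqref{e:ibp}, $\bar\E[Z^\top a]=O(\Cg(g)/T^2)$ whenever $a$ and $\dv a$ are $O(T^{-2})$. This covers $a=\dv\Gamma$ and $a=\Sigma W\dv\Sigma$. One more integration by parts gives
\[
\bar\E[Z^\top\Gamma\gamma]=-\int\E_\theta[\dv(\Gamma\nabla g)]\,d\theta=O(\Cg(g)/T^2).
\]
Expanding $\|\hat\theta-\theta-\xi\|_W^2$ now yields
\begin{equation}\label{e:identity}
\bar\E\|\hat\theta-\theta\|_W^2=\bar\E\big[2\tr(W\Sigma)-\tr(W\Sigma\Lambda\Sigma)\big]+\bar\E\|\hat\theta-\theta-\xi\|_W^2+O(\Cg(g)/T^2).
\end{equation}

1. If $S_T$ is regular, take $\Sigma=\Lambda^{-1}$. The bracket in \eqref{e:identity} is then $f(M_{S_T})/T$. Otherwise, choose a unit vector $z$ with $z^\top N_{S_T}z<\lambda_0$ and take $\Sigma=zz^\top/(\lambda_0T)$. Since $z^\top\Lambda z\le\lambda_0T$, the bracket is at least $\delta/(\lambda_0T)\ge(v+2)/T$. Drop the second term of \eqref{e:identity}, which is nonnegative.

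2. Take $\Sigma=\Lambda^{-1}$ for all records. By Lemma \ref{l:ml}, $\|x_T-\xi\|\le C\|x_T\|^2+C(1+\|\gamma\|)/T$. The second term of \eqref{e:identity} is therefore $O(\Cg(g)/T^2)$.
\end{proof}

\subsection{The randomized shadow-test rule}
Let $h_k=2^kT^{-1/2}$. Let $k_1=O(\log T)$ be the first index with $h_{k_1}\ge2\max_{\theta,\theta'\in\Theta}\|\theta-\theta'\|_1$, and define
\[
\rho(\theta)=\log T+\sum_{k=0}^{k_1}h_k^{-2}\omega(\theta,h_k).
\]
Lemma \ref{l:transfer} gives
\begin{equation}\label{e:rho}
\rho(\theta)\le C\sqrt T,\qquad\int_\Theta\rho(\theta)\,d\theta\le C\log T .
\end{equation}
The next proof follows an optimal form that is forced to absorb each administered item. Exchange couplings of this kind are used for random greedy algorithms by Buchbinder et al.\ (2014); see also the compensated coupling of Vera and Banerjee (2021).

\begin{lemma}\label{l:couple}
Under the randomized shadow-test rule, the following hold for $\theta\in\Theta_0$.
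\begin{enumerate}
\item $\sum_{t<n}\E D_\theta(B_t)+T\,\E D_\theta(B_n)\le C\rho(\theta)$.
\item The event $\mathcal G=\{N_{B_n\setminus S_n}\succeq(\beta\lambda_0/4)I_d\}$ has probability at least $1-CT^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct $\F_t$-measurable forms $O_t\supseteq S_t$. By Lemma \ref{l:round}, there is a form $O_0$ with $D_\theta(O_0)\le C/T$. Given $O_t$, choose a bijection $\iota:B_t\setminus S_t\to O_t\setminus S_t$ that fixes the common elements. Obtain $O_{t+1}$ from $O_t$ by replacing $\iota(j_{t+1})$ with $j_{t+1}$. This is a form containing $S_{t+1}$. Since $j_{t+1}$ is uniform on $B_t\setminus S_t$,
\[
\E[\mathbf 1_{O_{t+1}}\mid\F_t]=\mathbf 1_{O_t}+\frac{\mathbf 1_{B_t}-\mathbf 1_{O_t}}{T-t},\qquad\|M_{O_{t+1}}-M_{O_t}\|\le\frac CT.
\]
The conditional mean of $D_\theta(O_{t+1})$ is its value at this mean vector plus the conditional variance of $M_{O_{t+1}}$. Convexity and $T-t\ge T/2$ therefore give
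\begin{equation}\label{e:step}
\E[D_\theta(O_{t+1})\mid\F_t]\le D_\theta(O_t)+\frac2TD_\theta(B_t)+\frac C{T^2}.
\end{equation}

The form $O_t$ is a competitor in \eqref{e:shadow}. With $\theta'=\ML_t$, \eqref{e:RD} gives $D_{\theta'}(B_t)\le C\{D_{\theta'}(O_t)+1/T\}$. This also holds when $O_t$ is not regular, since then $D_{\theta'}(O_t)\ge c$. Put $\omega_t=\omega(\theta,2\|x_t\|_1)$. Applying Lemma \ref{l:transfer} to $B_t$ and to $O_t$, we get
\begin{equation}\label{e:BO}
D_\theta(B_t)\le C\{D_\theta(O_t)+\omega_t+1/T\}.
\end{equation}
Substitution in \eqref{e:step} gives
\[
D_\theta(O_{t+1})\le(1+C/T)D_\theta(O_t)+C(\omega_t+1/T)/T+\varepsilon_{t+1},
\]
where $\varepsilon_{t+1}=D_\theta(O_{t+1})-\E[D_\theta(O_{t+1})\mid\F_t]=O(1/T)$. Iterate this inequality, note that $(1+C/T)^T$ is bounded, and use \eqref{e:BO} again. For $t\le n$, the result is
\begin{equation}\label{e:path}
D_\theta(B_t)\le C\omega_t+\frac CT\Big(1+\sum_{s<t}\omega_s\Big)+\mathfrak m_t,
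\end{equation}
where $\mathfrak m_t$ is a linear combination of $\varepsilon_1,\dots,\varepsilon_t$ with bounded deterministic coefficients.

1. By \eqref{e:path}, the left side is at most $C(1+\sum_{t<n}\E\omega_t+T\,\E\omega_n)$. Monotonicity of $\omega$ gives
\[
\omega_t\le\omega(\theta,h_0)+\sum_{k=1}^{k_1}\mathbf 1\{2\|x_t\|_1>h_{k-1}\}\,\omega(\theta,h_k).
\]
The total weight of $\omega(\theta,h_0)$ is at most $2T=2h_0^{-2}$. By Lemma \ref{l:ml}, the total expected weight of $\omega(\theta,h_k)$ for $k\ge1$ is at most
\[
1+C\sum_{t\ge1}e^{-cth_k^2}+CTe^{-cTh_k^2}\le Ch_k^{-2}.
\]

2. Let $\Delta_t=M_{B_t}-M^*$. Since $\omega_t\le C\|x_t\|$, \eqref{e:path} shows that $D_\theta(B_t)$ has $L^4$ norm $O((t+1)^{-1/2})$. Thus $\Delta_t$ has $L^8$ norm $O((t+1)^{-1/4})$. The matrices $\Xi_t=M_{S_t}-(t/T)M^*$ satisfy $\Xi_0=0$ and
\[
\Xi_{t+1}=\Big(1-\frac1{T-t}\Big)\Xi_t+\frac{\Delta_t}{T-t}+\varepsilon'_{t+1},
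\]
with martingale differences $\varepsilon'_{t+1}=O(1/T)$. Hence $\Xi_n$ has $L^8$ norm $O(T^{-1/4})$. Finally,
\[
N_{B_n\setminus S_n}\succeq M_{B_n\setminus S_n}=(1-n/T)M^*+\Delta_n-\Xi_n,\qquad(1-n/T)M^*\succeq(\beta\lambda_0/2)I_d.
\]
Markov's inequality for $\|\Delta_n-\Xi_n\|^8$ completes the proof.
\end{proof}

\subsection{A nearly unbiased estimator}
For $t<n$, let $A_t=M_{B_t}(\ML_t)^{-1}$. These matrices are $\F_t$-measurable and satisfy $cI_d\preceq A_t\preceq CI_d$. Define
\[
\psi(\vartheta)=\vartheta+\frac1T\sum_{t<n}\{Y_{t+1}-p_{j_{t+1}}(\vartheta)\}A_t\alpha_{j_{t+1}}.
\]
The function $\psi$ is known at time $n$, and its first three derivatives are bounded. At the true ability, $\mu=\psi(\theta)-\theta$ is a sum of martingale differences of size $O(1/T)$. We estimate $\psi(\theta)$ from the second half of the test. The use of predictable weights to remove the bias of adaptive sampling follows Deshpande et al.\ (2018).

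Let $S'=B_n\setminus S_n$ and $M'(\vartheta)=M_{S'}(\vartheta)$. Let $\hat\theta'$ be the ML estimator over $\Theta$ based only on the responses to $S'$. On $\mathcal G$, define the vector-valued quadratic forms
\[
P_\vartheta(y)=\frac1{2T}\sum_{j\in S'}\{y^\top\nabla^2p_j(\vartheta)y\}\alpha_j,\qquad
Q_\vartheta(y)=\tfrac12\nabla^2\psi(\vartheta)[y,y]-\nabla\psi(\vartheta)M'(\vartheta)^{-1}P_\vartheta(y).
\]
Let $\bar Q(\vartheta)$ be the mean of $Q_\vartheta(y)$ when $y$ has second moment matrix $M'(\vartheta)^{-1}$. It is bounded by $C$ and $C$-Lipschitz on $\Theta$. The event $\mathcal G$ is determined by the record at time $n$, so we may set
\begin{equation}\label{e:tilde}
\tilde\theta=\psi(\hat\theta')-\bar Q(\hat\theta')/T\ \text{ on }\mathcal G,\qquad\tilde\theta=\ML_n\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{l:debias}
Let $\theta\in\Theta_0$ and $X=\tilde\theta-\theta$. Under the randomized shadow-test rule, the following hold.
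\begin{enumerate}
\item $\|\E X\|\le CT^{-3/2}$.
\item $T\,\E\|X\|_W^2\le v(\theta)+C\rho(\theta)/T$.
\item There is a constant $c_1>0$ with the following property. If $H:\R^d\to[0,\infty)$ is convex and $H(0)=0$, then $H(y)\le\E H(X)$ whenever $\|y\|\le c_1T^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\F_n$ and suppose $\mathcal G$ holds. The responses to $S'$ are then independent. Let $Z'$ be their score at $\theta$, and put $\zeta=M'^{-1}Z'/T$ and $x'=\hat\theta'-\theta$. The vector $\zeta$ is a sum of independent centered terms of size $O(1/T)$. It is bounded, its covariance is $M'^{-1}/T$, and all its mixed moments of orders three and four are $O(T^{-2})$. Also $\E[\|\zeta\|^3\mid\F_n]=O(T^{-3/2})$.

As in \eqref{e:basic}, $\|x'\|\le C\|\zeta\|$. The argument for part 2 of Lemma \ref{l:ml}, carried one order further, gives $Z'/T=M'x'+P_\theta(x')+O(\|x'\|^3)$. Thus $x'=\zeta-M'^{-1}P_\theta(\zeta)+O(\|\zeta\|^3)$. Expanding $\psi$, we obtain
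\[
X=\mu+\nabla\psi(\theta)\zeta+r,\qquad r=Q_\theta(\zeta)-\bar Q(\theta)/T+O(\|\zeta\|^3+\|\zeta\|/T).
\]
Since $Q_\theta(\zeta)$ has conditional mean $\bar Q(\theta)/T$, the moment bounds give
\begin{equation}\label{e:r}
\E[r\mid\F_n]=O(T^{-3/2}),\qquad\E[r\zeta^\top\mid\F_n]=O(T^{-2}),\qquad\E[\|r\|^2\mid\F_n]=O(T^{-2}).
\end{equation}

1. Both $X$ and $\mu$ are bounded, and $\Pr(\mathcal G^c)\le CT^{-2}$. Hence
\begin{equation}\label{e:condmean}
\E\big\|\E[X\mid\F_n]-\mu\big\|\le CT^{-3/2}.
\end{equation}
The claim follows because $\E\mu=0$.

2. Put $F_t=\I_{j_{t+1}}(\theta)/T$ for $t<n$. On $\mathcal G$, put $F_n=M'$ and $A_n=\nabla\psi(\theta)M'^{-1}$. Then
\[
\sum_{t\le n}F_t=M_{B_n},\qquad\sum_{t\le n}A_tF_t=I_d .
\]
Orthogonality of martingale differences gives $T\,\E\|\mu\|_W^2=\E\sum_{t<n}\tr(WA_tF_tA_t^\top)$. Combining this with \eqref{e:r}, $\E\|\mu\|\le CT^{-1/2}$ and $\Pr(\mathcal G^c)\le CT^{-2}$, we get
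\[
T\,\E\|X\|_W^2\le\E\Big[\mathbf 1_{\mathcal G}\sum_{t\le n}\tr(WA_tF_tA_t^\top)\Big]+\frac CT.
\]
Expand each $A_t$ around $A^*$. The sum inside the expectation equals
\[
v+L_\theta(B_n)+\sum_{t\le n}\tr\{W(A_t-A^*)F_t(A_t-A^*)^\top\}.
\]
For $t<n$, we have $\|A_t-A^*\|\le C(\|\Delta_t\|+\|x_t\|)$. The identity $\sum_{t\le n}(A_t-A^*)F_t=-A^*\Delta_n$ and the bound $F_n\succeq cI_d$ give
\[
\|A_n-A^*\|^2\le C\|\Delta_n\|^2+\frac CT\sum_{t<n}\|A_t-A^*\|^2.
\]
So the sum is at most $v+CD_\theta(B_n)+CT^{-1}\sum_{t<n}\{D_\theta(B_t)+\|x_t\|^2\}$. Apply Lemma \ref{l:couple} and $\sum_{t<n}\E\|x_t\|^2\le C\log T$.

3. Let $a$ be a unit vector. By \eqref{e:explore}, the terms with $t<t_1$ give $\E(a^\top\mu)^2\ge c/T$. Also $\E(a^\top\mu)^4\le C/T^2$. Since $\E\mu=0$, H\"older's inequality gives $\E(a^\top\mu)_+=\frac12\E|a^\top\mu|\ge cT^{-1/2}$. By the conditional Jensen inequality and \eqref{e:condmean}, $\E(a^\top X)_+\ge c_1T^{-1/2}$.

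Let $\chi$ range over the $[0,1]$-valued functions of the record. The vectors $\E[\chi X]$ form a compact convex set with support function $a\mapsto\E(a^\top X)_+$. This set therefore contains every $y$ with $\|y\|\le c_1T^{-1/2}$. For $y=\E[\chi X]$, we have $H(y)\le\E H(\chi X)\le\E H(X)$.
\end{proof}

\subsection{Proofs of the theorems and the proposition}
\begin{proof}[Proof of Theorem \ref{t:main}]
1. We have $\|M_{S_T}-M^*\|^2\le D_\theta(B_n)$. Apply Lemma \ref{l:couple} and \eqref{e:rho}.

2. This follows from part 1 of Lemma \ref{l:bayes}, because $R_\theta\ge0$.

3. The uniform bound follows from statement 1 and Lemma \ref{l:ml} with $M=M^*$. Since $B_n$ is regular, \eqref{e:RD} and Lemma \ref{l:couple} give $\E R_\theta(S_T)\le C\rho(\theta)/T$. The averaged bound follows from part 2 of Lemma \ref{l:bayes} and \eqref{e:rho}.

For normality, enlarge $\F_t$ by the choice of $j_{t+1}$. Then $(TM^*)^{-1/2}Z_T$ is a sum of martingale differences of size $O(T^{-1/2})$. Their conditional covariances add up to $(M^*)^{-1/2}M_{S_T}(M^*)^{-1/2}$, which tends to $I_d$ in probability by statement 1. The martingale central limit theorem and part 2 of Lemma \ref{l:ml} give the limit.

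4. The function $\rho$ may be of order $\sqrt T$ at some abilities. We remove these peaks by shrinking along the gradient of a convex function, in the manner of Stein (1981) and of second-order minimax estimation (Levit, 1980).

Fix an integer $q_0\ge1/c_1$. Put $\eta=T^{-1/2}/q_0$ and $q_k=2^kq_0$, so that $h_k=q_k\eta$. Define
\[
U=\sum_{k=0}^{k_1}\sum_{i=1}^du_{k,i},\qquad u_{k,i}(\vartheta)=\sum_{|l|<q_k}\frac{q_k-|l|}{q_k^2}\,u(\vartheta+l\eta e_i).
\]
Each $u_{k,i}$ is an average of translates of $u$. So $U$ is convex, with Lipschitz constant at most $C\log T$. Let $\nabla U$ denote a fixed choice of subgradient. For a constant $C_2$ chosen below, set
\begin{equation}\label{e:check}
\check\theta=\tilde\theta-\frac{C_2}{T}W^{-1}\nabla U(\tilde\theta).
\end{equation}

Telescoping gives $\eta^{-2}\mathrm d_{i,\eta}u_{k,i}=h_k^{-2}\mathrm d_{i,h_k}u$. All second differences of convex functions are nonnegative. Therefore $\rho(\theta)\le\log T+\eta^{-2}\sum_i\mathrm d_{i,\eta}U(\theta)$. Let
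\[
H(y)=U(\theta+y)-U(\theta)-\nabla U(\theta)^\top y,
\]
so that $\mathrm d_{i,\eta}U(\theta)=H(\eta e_i)+H(-\eta e_i)$. Part 3 of Lemma \ref{l:debias} yields
\begin{equation}\label{e:peak}
\rho(\theta)\le\log T+2dq_0^2\,T\,\E H(X).
\end{equation}
By convexity, $X^\top\nabla U(\tilde\theta)\ge U(\tilde\theta)-U(\theta)=H(X)+\nabla U(\theta)^\top X$. Expand the square in \eqref{e:check} and use parts 1 and 2 of Lemma \ref{l:debias}. This gives
\[
\Ex(\check\theta;\theta)\le\frac{C\rho(\theta)}T-2C_2\,\E H(X)+CC_2\frac{\log T}{T^{3/2}}+CC_2^2\frac{\log^2T}T,
\]
where $C$ does not depend on $C_2$. Choose $C_2=Cdq_0^2$. By \eqref{e:peak}, the first two terms add up to at most $C\log T/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
We integrate a two-point bound over the ability, as is done for Bayes regret in bandit problems (Lai, 1987). Constants in this proof may depend on $g$. A translation of $\theta$ only changes the difficulties. So we may assume that $g\ge c$ on a cube $[-2r,2r]^d\subset\Theta_0$ with $r\le1$.

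The pool has $T$ copies of each of the types $(\alpha,b)=(e_1,1)$, $(e_1,-1)$ and $(e_i,0)$ for $2\le i\le d$. It satisfies R1 and Assumptions \ref{a:bounded} and \ref{a:form}, and all its information matrices are diagonal. Call an item with $\alpha=e_1$ \emph{right} if its difficulty has the sign of $\theta_1$, and \emph{wrong} otherwise. For $0<|\theta_1|\le1$, the information of a right item exceeds that of a wrong item by
\[
\sigma'(|\theta_1|-1)-\sigma'(|\theta_1|+1)\ge c|\theta_1|.
\]
Replacing all wrong items of $S_T$ by right ones gives another form. Hence $R_\theta(S_T)$ is at least $c|\theta_1|/T$ times the number of wrong items in $S_T$.

Let $E_k(\theta)$ be the event that a $k$th item with $\alpha=e_1$ is administered and is right. If fewer than $\lambda_0T$ items with $\alpha=e_1$ are administered, then $S_T$ is not regular and $R_\theta(S_T)\ge2$. In all cases, therefore,
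\begin{equation}\label{e:wrong}
\min\{R_\theta(S_T),1\}\ge\frac{c|\theta_1|}T\sum_{k\le\lambda_0T}\mathbf 1\{E_k(\theta)^c\}.
\end{equation}

Let $\theta'$ be $\theta$ with the sign of $\theta_1$ reversed. Stop the record when the $k$th item with $\alpha=e_1$ is selected, or at the end of the test. Each earlier response to such an item contributes at most $(2\theta_1)^2/8$ to the Kullback--Leibler divergence between $\theta$ and $\theta'$. Other responses contribute nothing. By Pinsker's inequality, the two laws of the stopped record are within $1/2$ in total variation when $k\le\theta_1^{-2}$. The events $E_k(\theta)$ and $E_k(\theta')$ are disjoint, so
\[
{\Pr}_\theta\{E_k(\theta)^c\}+{\Pr}_{\theta'}\{E_k(\theta')^c\}\ge1/2.
\]
For $(\lambda_0T)^{-1/2}\le|\theta_1|\le1$, summing over $k\le\theta_1^{-2}$ in \eqref{e:wrong} gives
\[
\E_\theta\min\{R_\theta(S_T),1\}+\E_{\theta'}\min\{R_{\theta'}(S_T),1\}\ge\frac c{T|\theta_1|}.
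\]

Now let $T^{-1/4}\le\ell\le1$. Let $g'$ be a population density with $g'\ge c/\ell$ on $[-r\ell,r\ell]\times[-r,r]^{d-1}$. Integrating the last bound and using Lemma \ref{l:bayes}, we get
\[
\int\Ex(\hat\theta;\theta)g'(\theta)\,d\theta\ge\frac1T\Big\{\frac{c\log T}\ell-C\,\Cg(g')\Big\}.
\]
Taking $g'=g$ and $\ell=1$ proves the first claim. For the second, fix a $C^2$ density $g_1$ that is supported in $[-2r,2r]^d$ and positive on $[-r,r]^d$. Take $g'(\theta)=\ell^{-1}g_1(\theta_1/\ell,\theta_2,\dots,\theta_d)$, for which $\Cg(g')\le C\ell^{-2}$. With $\ell=C_3/\log T$ and $C_3$ a large constant, the right side is at least $c\log^2T/T$. The supremum is at least the average.

To make the parameters distinct, move each by at most $T^{-4}$. We may assume $\hat\theta\in\Theta$, since projection in $\|\cdot\|_W$ does not increase the loss. For any rule, the law of the record changes by $O(T^{-3})$ in total variation, and $v$ changes by $O(T^{-4})$. So $\Ex$ changes by $O(T^{-2})$, and both bounds persist.
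\end{proof}

\begin{proof}[Proof of Theorem \ref{t:greedy}]
We first show that $\ell_t=\lambda_{\min}(V_t)\ge ct$ for $t_0\le t\le T$ on every sample path, so that the rule is stable. Let $\hat\Lambda=\Lambda_t(\ML_t)$. Its least eigenvalue $\hat\ell$ lies in $[\beta\ell_t,\ell_t]$, and $\ell_t\ge\kappa$. By the Sherman--Morrison formula, adding item $j$ reduces $f(\hat\Lambda)$ by an amount between $c\|\hat\Lambda^{-1}\alpha_j\|^2$ and $\|\hat\Lambda^{-1}\alpha_j\|^2$.

Suppose $t<T$ and $\ell_t\le\beta\kappa T/2$. Let $z$ be a unit eigenvector of $\hat\Lambda$ for $\hat\ell$. Then $z^\top V_tz\le\hat\ell/\beta\le\kappa T/2$. By Assumption \ref{a:form}, some unused item $j\in S^\circ$ has $(z^\top\alpha_j)^2\ge\kappa/2$, and hence $\|\hat\Lambda^{-1}\alpha_j\|^2\ge c/\ell_t^2$. The selected vector $\alpha=\alpha_{j_{t+1}}$ satisfies the same bound with a smaller $c$. Therefore
\[
\alpha^\top V_t^{-1}\alpha\ge\beta\,\alpha^\top\hat\Lambda^{-1}\alpha\ge\beta\hat\ell\,\|\hat\Lambda^{-1}\alpha\|^2\ge c/\ell_t,
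\]
and so $\log\det V_{t+1}-\log\det V_t\ge c/\ell_t$.

Put $y_t=t/\ell_t$. If $2t_0\le t\le T$ and $\ell_t\le\beta\kappa T/2$, sum these increments from $s=\lfloor t/2\rfloor$ to $t-1$. Since $\ell_t$ is nondecreasing,
\[
cy_t\le d\log(K^2t/\ell_s)\le d\log(3K^2y_s).
\]
For all other $t\ge t_0$, we have $y_t\le C$ directly. Thus $y=\max_ty_t$ satisfies $y\le C+C\log(1+y)$, which gives $y\le C$.

1. Let $h(\Lambda)=1/f(\Lambda)$. On $\{ctI_d\preceq\Lambda\preceq CtI_d\}$, its gradient $h(\Lambda)^2\Lambda^{-1}W\Lambda^{-1}$ is $O(1)$ and its Hessian is $O(1/t)$. Define $s_t(j)=\tr\{\nabla h(\Lambda_t)\I_j\}\ge0$ at the true ability. The increase in $h$ from adding item $j$ is $s_t(j)+O(1/t)$ when computed at $\theta$. It is $s_t(j)+O(\|x_t\|+1/t)$ when computed at $\ML_t$. The rule maximizes the latter, so
\begin{equation}\label{e:score}
s_t(j_{t+1})\ge\max_{j\notin S_t}s_t(j)-C(\|x_t\|+1/t).
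\end{equation}

Let $w$ attain $v_m$ and put $\Lambda^\circ=\sum_jw_j\I_j$. The Cauchy--Schwarz inequality gives $f(\Lambda_t)^2\le\tr(\Lambda_t^{-1}W\Lambda_t^{-1}\Lambda^\circ)f(\Lambda^\circ)$. Also $\sum_{j\in S_t}s_t(j)=h(\Lambda_t)$. Hence
\[
\frac m{v_m}=h(\Lambda^\circ)\le\sum_jw_js_t(j)\le h(\Lambda_t)+m\max_{j\notin S_t}s_t(j).
\]
Together with \eqref{e:score}, this gives
\[
\frac m{v_m}-h(\Lambda_{t+1})\le\Big(1-\frac1m\Big)\Big\{\frac m{v_m}-h(\Lambda_t)\Big\}+C(\|x_t\|+1/t).
\]
This is a recursion of the type used by Nemhauser et al.\ (1978); see Mussmann (2026) for a related guarantee in Bayesian linear regression. Iterating from $t_0$ and using $v_m\ge c$, we obtain
\[
\frac1{f(M_{S_T})}=\frac{h(\Lambda_T)}T\ge\frac1{\tau(T/m)v_m}-\varepsilon,\qquad\varepsilon=\frac CT\Big\{1+\sum_{t_0\le t<T}(\|x_t\|+1/t)\Big\}.
\]
Since $f(M_{S_T})\le C$, it follows that $f(M_{S_T})\le\tau(T/m)v_m+C\varepsilon$. Lemma \ref{l:ml} gives $\E\varepsilon\le CT^{-1/2}$. This proves the first bound, and Lemma \ref{l:bayes} gives the second.

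2. Let $v_\nu$ be the minimum of $f$ over the convex hull of the item information matrices with parameters in the support of $\nu$. Then $v_\nu\le v_T\le C_0$. By Carath\'eodory's theorem, the minimum is attained by a mixture of finitely many support points. Take $m=\lceil\sqrt{TJ}\rceil$, so that $T/m\to0$ and $m/J\to0$. Every neighborhood of each of these points eventually contains at least $m$ items. Hence $\limsup v_m\le v_\nu$. Part 1 now gives $\E R_\theta(S_T)\to0$, and \eqref{e:RD} gives $\E\|M_{S_T}-M^*\|^2\to0$. Apply Lemma \ref{l:ml}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:example}]
For type frequencies $\pi$, put $M=\sum_k\pi_ka_ka_k^\top$. Up to $o(1)$, the scaled information at $\theta=0$ is $W^{1/2}MW^{1/2}$, whose criterion value is $\tr(M^{-1})$. The derivative of this value in $\pi_k$ is minus the score $a_k^\top M^{-2}a_k$.

At $\pi=(\frac16,0,\frac5{12},\frac5{12})$, we have $M=\operatorname{diag}(\frac13,\frac58)$, and the scores are $9,\frac{64}{25},\frac{93}{25},\frac{93}{25}$. The type with the highest score is exhausted, and the remaining mass is on the next highest. By convexity, $\pi$ is optimal subject to $\pi_1\le\frac16$. Thus $v_T(0)\to3+\frac85=\frac{23}5$, and Theorem \ref{t:main} gives the first limit.

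Now consider the greedy rule. By Lemma \ref{l:ml}, the event $\max_{\sqrt T\le t\le T}\|x_t\|\le T^{-1/8}$ has probability tending to one. Take any sequence of sample paths in these events. For $s\in[0,1]$, count the items of type $k$ among the first $\lfloor sT\rfloor$, and divide by $T$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which these counts converge uniformly. The limits $\pi_k(s)$ are nondecreasing and Lipschitz, with sum $s$. Put $M(s)=\sum_k\pi_k(s)a_ka_k^\top$. The bound $\ell_t\ge ct$ gives $M(s)\succeq csI_2$.

Types 2--4 are available at every $s<1$, and type 1 is available while $\pi_1(s)<\frac16$. By \eqref{e:score}, if type $k$ has a strictly smaller score at $M(s)$ than an available type, for some $s\in(0,1)$, then $\pi_k$ is constant near $s$. This property determines the limit in three steps.

First, $M_{12}$ is a positive multiple of $\pi_3-\pi_4$, and $(M^{-2})_{12}=-M_{12}\tr(M)/\det(M)^2$. Where $\pi_3>\pi_4$, type 4 has the larger score, so $\pi_3-\pi_4$ cannot increase. The same holds with the two types exchanged. Hence $\pi_3=\pi_4$ throughout, $M$ is diagonal, and the scores are
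\[
M_{11}^{-2}\ \text{(type 1)},\qquad M_{22}^{-2}\ \text{(type 2)},\qquad\tfrac15M_{11}^{-2}+\tfrac34M_{22}^{-2}\ \text{(types 3 and 4)}.
\]

Second, $\frac15+\frac34<1$, so types 3 and 4 receive no mass while type 1 is available. The argument of the first step then gives $\pi_1=\pi_2=s/2$ up to $s=\frac13$.

Third, let $s>\frac13$ and $z=M_{22}-\frac{\sqrt5}2M_{11}$. Type 2 beats types 3 and 4 when $z<0$, and loses to them when $z>0$. Each of these types strictly increases $z$, because $\frac34>\frac{\sqrt5}{10}$. So type 2 is used until $\pi_2=\sqrt5/12$, and only types 3 and 4 are used afterwards.

All subsequences thus have the limit in Table \ref{tab}, and
\[
M(1)=\operatorname{diag}\Big(\frac{20-\sqrt5}{60},\ \frac{30+\sqrt5}{48}\Big).
\]
Hence $M_{S_T}\to W^{1/2}M(1)W^{1/2}$ in probability, and in mean square by boundedness. Part 3 of Lemma \ref{l:ml} gives the second limit.
\end{proof}

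\end{document}
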